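# A SHORT PROOF OF THE OPTIMALITY CONDITIONS FOR A NON-UNIFORMLY COMPRESSED COLUMN

Claude

*Autonomous unpublished manuscript*

**Abstract**—A short, self-contained proof is given of Adali's optimality condition for the strongest column, elastically clamped at one end and free at the other, under distributed and end loads. The condition is shown to be necessary as well as sufficient, and the optimal shape to exist and to be unique among measurable designs. The lower bound on the area may be zero and the upper bound infinite. The compressive force is assumed positive below the tip, and a prescribed Young's modulus is assumed to satisfy an integrability condition, which holds whenever it is bounded away from zero. The proof consists in maximizing one explicit functional and varying the square of the bending moment. The same argument treats the joint design of shape and modulus, for which the published formula is shown to need a correction.

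## 1. INTRODUCTION

We study the strongest column of given length and volume under an axial load which is partly spread along its length and partly applied at its tip. In Problem I the Young's modulus is prescribed and the cross-sectional area is to be chosen between given bounds. In Problem II both are to be chosen. In each case the lowest eigenvalue of a Sturm–Liouville problem is to be maximized.

These problems were posed by Adali [1]. His main result, Theorem 3.4, expresses the optimal area through a power of the bending moment, cut off at the bounds. His Theorem 3.6 is the counterpart for Problem II. The proof follows Barnes [2] and passes through a multiplier theorem of Hestenes [3]. It shows that a design satisfying the condition is optimal. The converse, which is what the wording of the theorem asserts, is not proved there, nor is the existence of such a design.

We prove both implications, together with existence and uniqueness, under the assumptions on the load and the modulus given in Section 2. The equivalence also holds within the piecewise smooth class used in [1]. Theorem 3.6 of [1] is false as printed, so for Problem II we prove a corrected statement and give a counterexample to the original.

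The unconstrained condition goes back to Keller [4] and Tadjbakhsh and Keller [5], and the sufficiency argument to Prager and Taylor [6]. Necessity is the harder half. The usual route is to establish continuity and differentiability of the eigenvalue with respect to the design and then to write down first-order conditions, existence being treated separately; see Jouron [7] and Anedda and Cuccu [8] for related problems. For columns with positive bounds, Cox and Overton [9] proceed through Clarke's generalized gradient. A vanishing cross-section obstructs this route: Cox and McCarthy [10] showed, for a column under its own weight, that the spectrum need not then be discrete. Egorov [11, 12] treats unconstrained columns through the critical points of a nonlinear functional.

The present proof is simpler in that it never studies how the eigenvalue or its eigenfunction varies with the design. It needs no spectral theory, no compactness of designs, no multiplier rule and no minimax theorem. The main argument uses only the weak compactness of the unit ball of $L^2$ and Fatou's lemma, and a vanishing cross-section is not a separate case.

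The ingredients have earlier sources. The convexity of the Dirichlet integral in the square of its argument is due to Benguria; see [13] and its use for eigenvalues by Brasco [14]. Step 2 below is the device of a classical proof of the minimax theorem [15, Chap. VI]. Saddle points were used for extremal eigenvalues by Cox and McLaughlin [16], and our functional is a constrained relative of Egorov's. Our contribution is to combine these ideas so that one maximization delivers the design, its mode and its multiplier.

Section 2 states the problems and Section 3 contains the proofs. Section 4 relates the modes to the differential equation, gives the counterexample and derives an isoperimetric inequality.

## 2. FORMULATION OF THE PROBLEM

We use the dimensionless variables of [1]. The column occupies $0\le x\le1$ and has area $a(x)$, modulus $e(x)$ and bending stiffness $ea^n$. In [1], $n=1,2$ or $3$; here $n$ is any positive number. The compressive force is $\lambda w(x)$, where

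$$w(x)=p+\int_x^1q_0(\xi)\,d\xi,\qquad p\ge0,\quad q_0\ge0,\quad \int_0^1q_0\,dx=1 .$$

At buckling the bending moment satisfies

$$\left(\frac{M'}{w}\right)'+\lambda\frac{M}{ea^n}=0,\qquad M'(0)+\lambda\beta w(0)M(0)=0,\qquad M(1)=0, \tag{2.1}$$

where $0\le\beta<\infty$ is the flexibility of the support. Since (2.1) involves division by $w$, we assume $w>0$ on $[0,1)$. We put $W(x)=\int_x^1w\,d\xi$.

The bounds satisfy $0\le a_{\min}<1<a_{\max}\le\infty$ and $0\le e_{\min}<1<e_{\max}\le\infty$. We write

$$[z]_a=\min\{a_{\max},\max\{a_{\min},z\}\},$$

and define $[z]_e$ likewise. Functions equal almost everywhere are identified. We set $0/0=0$ and $c/0=\infty$ for $c>0$.

*Definition.* $\mathscr A$ is the class of measurable functions with $a_{\min}\le a\le a_{\max}$ and $\int_0^1a\,dx=1$. The class $\mathscr E$ is defined in the same way from $e_{\min}$ and $e_{\max}$. The continuous, piecewise continuously differentiable functions form the class $\mathscr{PC}$.

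*Definition.* $K$ is the class of absolutely continuous functions $M$ on $[0,1]$ with

$$M(1)=0,\qquad \|M\|^2\equiv\int_0^1\frac{M'^2}{w}\,dx\le1 .$$

As in [1], the buckling load is given by Rayleigh's principle:

$$\frac1{\lambda(a)}=\sup_{M\in K}U(a,M),\qquad U(a,M)=\beta M(0)^2+\int_0^1\frac{M^2}{ea^n}\,dx . \tag{2.2}$$

If the supremum is finite and attained at $M$, we call $M$ a *fundamental mode* of $a$. Lemma 4.1 confirms that this agrees with the meaning given by (2.1), even when the stiffness is not bounded away from zero.

*Problem I.* Maximize $\lambda(a)$ over $a\in\mathscr A$, for a given measurable $e$ such that

$$0<e<\infty\ \text{ on }[0,1),\qquad \int_0^1\frac We\,dx<\infty . \tag{2.3}$$

*Problem II.* Maximize the load (2.2), now written $\lambda(a,e)$, over $a\in\mathscr A$ and $e\in\mathscr E$.

Condition (2.3) is not stated in [1]. It holds for every modulus bounded away from zero, and also allows $e$ to vanish linearly at the tip. Some such condition is needed: if $e=(1-x)^3$, $p>0$ and $a_{\max}<\infty$, a multiple of $M=1-x$ shows that every design has $\lambda=0$.

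## 3. OPTIMALITY CONDITIONS

We first record three elementary properties of $K$.

**Lemma 3.1.**

(i) Every $M\in K$ satisfies $M^2\le W$. Every sequence in $K$ has a subsequence converging pointwise to a member of $K$.

(ii) If $M,N\in K$ and $0\le t\le1$, then $\sqrt{(1-t)M^2+tN^2}\in K$.

(iii) For every $M\in K$ there is a member of $K$ which is at least $|M|$ and is positive on $[0,1)$.

*Proof.* (i) The members of $K$ are the functions $\int_x^1\sqrt w\,f\,d\xi$ with $f$ in the unit ball of $L^2$. Apply the Schwarz inequality and the weak compactness of that ball.

(ii) This function is the length of the vector $(\sqrt{1-t}\,M,\sqrt t\,N)$. It is therefore absolutely continuous, and the square of its derivative is at most $(1-t)M'^2+tN'^2$.

(iii) Replacing $M$ by $\int_x^1|M'|\,d\xi$, we may assume that $M$ is non-negative and non-increasing. We are done unless $M=0$ on some $[c,1]$ with $c<1$. In that case put $N(x)=W(\max\{x,c\})$ and $k=W(c)=\|N\|^2$. Since $M'N'=0$, we have $\|M+tN\|^2\le1+t^2k$. Thus, for $t>0$, the function $(M+tN)/(1+t^2k)$ lies in $K$ and is positive on $[0,1)$. As $N=k$ on $[0,c]$, it is at least $M$ when $tM(0)\le1$. ∎

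We can now prove the optimality condition for Problem I.

**Theorem 3.2.** Let $w>0$ on $[0,1)$ and let $e$ satisfy (2.3).

(a) Problem I has exactly one solution.

(b) A design $a_0\in\mathscr A$ solves Problem I if and only if it has a fundamental mode $M_0$ such that, for some constant $\eta>0$,

$$a_0=\left[\left(\frac{M_0^2}{e\eta}\right)^{1/(n+1)}\right]_a . \tag{3.1}$$

(c) Statement (b) remains true when all designs are restricted to $\mathscr A\cap\mathscr{PC}$.

Formula (3.1) is the three-case condition (3.9) of [1]. Rescaling $M_0$ merely rescales $\eta$.

*Proof.* For $M\in K$ and $\eta\ge0$ put

$$F(s)=\frac{M(x)^2}{e(x)s^n}+n\eta(s-1),$$

$$L(a,M,\eta)=U(a,M)+n\eta\int_0^1(a-1)\,dx,\qquad J(M,\eta)=\beta M(0)^2+\int_0^1\inf_sF(s)\,dx,$$

where $s$ runs over the positive numbers in $[a_{\min},a_{\max}]$. The integrand of $J$ lies between $-n\eta$ and $F(1)\le W/e$, so $J$ is finite.

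Since $F'(s)=n(\eta-M^2/(es^{n+1}))$, for $\eta>0$ the unique minimum of $F$ on $[a_{\min},a_{\max}]$ is at

$$T(M,\eta)=\big[(M^2/(e\eta))^{1/(n+1)}\big]_a .$$

Hence, for every integrable $a$ within the bounds,

$$L(a,M,\eta)\ge J(M,\eta);\quad\text{for }\eta>0,\text{ equality holds exactly when }a=T(M,\eta). \tag{3.2}$$

*Sufficiency.* Let $a_0$ satisfy the condition in (b). We have $L=U$ on $\mathscr A$, so (3.2) gives, for every other $a\in\mathscr A$,

$$1/\lambda(a)\ge U(a,M_0)>U(a_0,M_0)=1/\lambda(a_0).$$

Thus $a_0$ is the only solution. To prove (a) and (b), it now suffices to find one design satisfying the condition.

*Step 1. $J$ attains its maximum on $K\times[0,\infty)$.* A fixed $s\in(a_{\min},1)$ gives $J\le C-n\eta(1-s)$, with $C$ independent of $M$ and $\eta$. Hence $\eta$ is bounded along a maximizing sequence. By Lemma 3.1(i), a subsequence converges pointwise to some $(M_*,\eta_*)$.

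The integrand of $J$ is an infimum of continuous functions of $(M(x),\eta)$, so it is upper semicontinuous. It is also at most $W/e$. By Fatou's lemma, $J_*=J(M_*,\eta_*)$ is the maximum. Since $J$ is non-decreasing in $M^2$, Lemma 3.1(iii) lets us take $M_*>0$ on $[0,1)$.

Put $a_*=T(M_*,\eta_*)$, read as $a_*\equiv a_{\max}$ if $\eta_*=0$.

*Step 2. We vary the square of the moment.* Take any $N\in K$ and $\zeta>0$. For $0<t<1$ put

$$M_t=\sqrt{(1-t)M_*^2+tN^2},\qquad \eta_t=(1-t)\eta_*+t\zeta,\qquad a_t=T(M_t,\eta_t).$$

By Lemma 3.1(ii), $M_t\in K$. Since $L$ is linear in the pair $(M^2,\eta)$, (3.2) gives

$$J_*\ge J(M_t,\eta_t)=(1-t)L(a_t,M_*,\eta_*)+tL(a_t,N,\zeta)\ge(1-t)J_*+tL(a_t,N,\zeta).$$

Hence $L(a_t,N,\zeta)\le J_*$. As $t\to0$ we have $a_t\to a_*$ on $[0,1)$, and Fatou's lemma yields

$$U(a_*,N)+n\zeta\int_0^1(a_*-1)\,dx\le J_*\qquad\text{for all }N\in K,\ \zeta>0 . \tag{3.3}$$

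*Step 3. We read off the result.* Letting $\zeta\to\infty$ in (3.3) gives $\int_0^1a_*\,dx\le1$. As $a_{\max}>1$, this forces $\eta_*>0$, and so $J_*=L(a_*,M_*,\eta_*)$. Taking $N=M_*$ and $\zeta=\eta_*/2$ in (3.3) now gives $\int_0^1a_*\,dx\ge1$.

Thus $a_*\in\mathscr A$, and (3.3) becomes

$$U(a_*,N)\le U(a_*,M_*)\qquad\text{for all }N\in K .$$

So $M_*$ is a fundamental mode of $a_*$, and (3.1) holds by the definition of $a_*$. This proves (a) and (b).

*The class $\mathscr{PC}$.* For $0<\varepsilon<1$, the design $b=(1-\varepsilon)a_*+\varepsilon$ lies in $\mathscr A$, and $\lambda(b)\ge(1-\varepsilon)^n\lambda(a_*)$. Mollifying its periodic extension gives smooth $b_j\in\mathscr A$ with $b_j\ge\varepsilon$ and $b_j\to b$ almost everywhere. By dominated convergence,

$$\left|\frac1{\lambda(b_j)}-\frac1{\lambda(b)}\right|\le\int_0^1\frac We\,\big|b_j^{-n}-b^{-n}\big|\,dx\to0 .$$

Smooth designs therefore come arbitrarily close to the maximum load. A member of $\mathscr A\cap\mathscr{PC}$ is thus optimal in that class exactly when it is optimal in $\mathscr A$, which proves (c). ∎

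For Problem II only the pointwise minimization changes.

**Theorem 3.3.** Let $w>0$ on $[0,1)$. Problem II has exactly one solution. A pair $(a_0,e_0)\in\mathscr A\times\mathscr E$ solves it if and only if it has a fundamental mode $M_0$ such that, for some constants $\eta_1,\eta_2>0$,

$$a_0=\left[\left(\frac{M_0^2}{\eta_1e_0}\right)^{1/(n+1)}\right]_a,\qquad e_0=\left[\left(\frac{M_0^2}{\eta_2a_0^n}\right)^{1/2}\right]_e . \tag{3.4}$$

The equivalence remains true when all designs are restricted to $\mathscr{PC}$.

*Proof.* Let $\eta=(\eta_1,\eta_2)$, with $\eta_1,\eta_2\ge0$. Define $L$ and $J$ as before, from

$$F(s,r)=\frac{M(x)^2}{rs^n}+n\eta_1(s-1)+\eta_2(r-1)$$

on the rectangle $[a_{\min},a_{\max}]\times[e_{\min},e_{\max}]$.

Suppose that $M(x)\ne0$ and that each infinite upper bound has a positive multiplier. Then $F$ is strictly convex where finite, because $1/(rs^n)=\exp(-\log r-n\log s)$. Its sublevel sets lie in compact subsets of the open quadrant, locally uniformly in $(M(x),\eta)$. It therefore has a unique minimizer $T(M,\eta)$, which depends continuously on $(M(x),\eta)$.

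A smooth convex function is least on a rectangle exactly where it is least in each variable separately. Hence $T$ is characterized by the equations (3.4), a variable with zero multiplier being at its upper bound. If $M(x)=0$ and $\eta_1,\eta_2>0$, the minimizer is $(a_{\min},e_{\min})$, again as in (3.4). Thus (3.2) holds, with its equality statement for $\eta_1,\eta_2>0$, and sufficiency follows as before.

In Step 1, the integrand is at most $F(1,1)\le W$, and fixed admissible values $0<s,r<1$ bound both multipliers.

In Step 2, take $\zeta_1,\zeta_2>0$ and $(a_t,e_t)=T(M_t,\eta_t)$. The same inequality gives $L(a_t,e_t,N,\zeta)\le J_*$, so $\int_0^1(a_t+e_t)\,dx$ stays bounded. If an infinite upper bound had limiting multiplier zero, (3.4) would force $a_t+e_t\to\infty$ on $[0,1)$, contrary to Fatou's lemma. Hence $(a_t,e_t)\to(a_*,e_*)=T(M_*,\eta_*)$ on $[0,1)$, and

$$L(a_*,e_*,N,\zeta)\le J_*\qquad\text{for all }N\in K,\ \zeta_1,\zeta_2>0 .$$

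In Step 3, letting each $\zeta_i\to\infty$ in turn shows that $a_*$ and $e_*$ have integrals at most $1$. Both multipliers are therefore positive, and $J_*=L(a_*,e_*,M_*,\eta_*)$. Taking $N=M_*$ and halving one multiplier at a time shows that both integrals equal $1$. As before, $M_*$ is a fundamental mode.

Finally, the approximation by smooth designs applies to $a_*$ and $e_*$ together, with the factor $(1-\varepsilon)^{n+1}$. ∎

## 4. EXAMPLE AND DISCUSSION

We first verify that (2.2) describes the eigenvalue problem (2.1), whose integrated form is

$$-\frac{M'(x)}{w(x)}=\lambda\left(\beta M(0)+\int_0^x\frac{M}{ea^n}\,d\xi\right),\qquad M(1)=0 . \tag{4.1}$$

This is classical for regular coefficients and was not used in Section 3. We include the proof, whose second half is the Schur test, because the stiffness may vanish.

**Lemma 4.1.** A fundamental mode satisfies (4.1) with $\lambda=\lambda(a)$. Conversely, let $M$ satisfy (4.1) with $\lambda>0$, $\|M\|=1$ and $M>0$ on $[0,1)$. Then $\lambda=\lambda(a)$ and $M$ is a fundamental mode.

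*Proof.* The quadratic form $\|N\|^2-\lambda(a)U(a,N)$ is non-negative and vanishes at a fundamental mode $M$. Its first variation at $M$ is therefore zero. Taking the direction $\int_x^1\varphi\,d\xi$, with $\varphi$ bounded and zero near $x=1$, gives (4.1).

Conversely, put $\theta=-M'/w$, which is positive on $(0,1)$. For $N\in K$ the Schwarz inequality gives

$$N(x)^2\le M(x)\int_x^1\frac{N'^2}{w\theta}\,d\xi,$$

with equality for $N=M$. Insert this in $U(a,N)$, interchange the integrations and use (4.1). The result is $\lambda U(a,N)\le\|N\|^2$, with equality for $N=M$. ∎

Since (4.1) determines $M$ from $M(0)$, a fundamental mode is unique up to sign. The optimal designs of Section 3 thus have the mode $M_*$, which has no internal nodes.

We next compare (3.4) with Theorem 3.6 of [1]. Apart from misprints in its inequalities, that theorem asserts

$$a_0=\big[(\eta_2M_0^2/\eta_1^2)^{1/(n+2)}\big]_a,\qquad e_0=\big[(\eta_1^nM_0^2/\eta_2^{n+1})^{1/(n+2)}\big]_e . \tag{4.2}$$

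This agrees with (3.4) where neither variable is at a bound. Where only $e_0$ is at a bound, however, the correct exponent of $M_0$ in $a_0$ is $2/(n+1)$.

*Example.* Take $n=1$, $q_0=1$, $p>0$, $a_{\min}=0$ and $e_{\min}>0$, with finite upper bounds. Let $M_0>0$ on $[0,1)$ be the mode of the optimal pair. With $D=M_0^2/(e_0a_0)$, the equations (3.4) read $a_0=[D/\eta_1]_a$ and $e_0=[D/\eta_2]_e$. Hence

$$M_0^2=D\,[D/\eta_1]_a\,[D/\eta_2]_e .$$

The right side is continuous and strictly increasing in $D$, and is a multiple of a power of $D$ on each of finitely many intervals. So $a_0$ and $e_0$ are continuous piecewise powers of $M_0$. Near $x=1$,

$$e_0=e_{\min},\qquad a_0=M_0/\sqrt{\eta_1e_{\min}} .$$

Thus $M_0/(e_0a_0)$ extends continuously to $[0,1]$. By (4.1), $M_0$ is twice continuously differentiable and strictly decreasing, so $a_0,e_0\in\mathscr{PC}$. The optimum therefore belongs to the classes used in [1]. Yet (4.2) would make $a_0$ a positive multiple of $M_0^{2/3}$ near $x=1$, so it fails for every choice of the constants.

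The iteration used for Problem II in Section 4 of [1] is based on the coupled relations (3.4) rather than on (4.2), so this objection does not apply to it.

Finally, the proof of Theorem 3.2 shows that the greatest load is $1/\max J$. When $a_{\min}=0$ and $a_{\max}=\infty$,

$$J(M,\eta)=\beta M(0)^2+(n+1)\,\eta^{n/(n+1)}\int_0^1(M^2/e)^{1/(n+1)}dx-n\eta .$$

Maximizing over $\eta$ gives, for every $a\in\mathscr A$, the isoperimetric inequality

$$\frac1{\lambda(a)}\ge\max_{M\in K}\left\{\beta M(0)^2+\left(\int_0^1(M^2/e)^{1/(n+1)}dx\right)^{n+1}\right\},$$

with equality for exactly one design. This is the dimensionless form of (4.10) and (4.11) of [1].
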